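# FROM FEW-CLASS SUMMARIES TO EVERY SYMMETRIC DECISION: SHARP INFORMATION LIMITS AT ALL ORDERS

Claude

*Autonomous unpublished manuscript*

## Abstract

A per-class evaluation report can leave the top-$k$ coverage of a perfectly calibrated classifier uncertain by nearly $1/4$. How much uncertainty remains when the report describes $d$ classes at a time? Does it grow with the number of classes, or with the complexity of the downstream decision?

We answer these questions for all decision problems that treat labels symmetrically, including ranking, abstention, and shortlists whose length varies with the example. The worst-case gap in Bayes value between posterior laws sharing an order-$d$ report is $\Theta(\log d/d)$, uniformly in the numbers of classes and actions. The upper bound comes with a decision rule and a certificate that can be evaluated from the report. The certificate is valid for any classifier, and is within $O(\log d/d)$ of the predicted value whenever the report is calibrated.

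Fixed-length shortlists are strictly easier. Their ambiguity is $\Theta(\min\{1/d,\,k/d^2\})$, and its supremum over $k$ is asymptotic to $\beta/(2d)$, where $\beta=0.2801\ldots$ is Bernstein's constant. Without symmetry, or without calibration, the worst-case ambiguity is one at every order.

## 1 Introduction

An evaluator often publishes a report before knowing how a classifier will be used. One recipient forwards five candidates to a reranker. A second lengthens the list on hard examples and pays for each extra candidate. A third abstains when no short list looks safe. Each needs to know what payoff the report guarantees.

Anonymous (2027) studied the first recipient. Given every one-class score/label distribution and top-1 accuracy, the worst-case coverage gap between posterior laws is $1/5$ at rank two and $17/76$ at rank three, and tends to $1/4$. Their remedy is a histogram of the true label's rank. That histogram settles every fixed-length shortlist, but does not serve the other two recipients. For example, take two classes and an abstention that pays $3/4$. A top posterior always equal to $3/4$ has the same rank histogram as one equally likely to be $1/2$ or $1$. The optimal payoffs are $3/4$ and $7/8$.

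The same work traces the loss to missing associations between classes, and observes on one benchmark that joint statistics reduce it. This suggests a general question: *How many classes must a report describe jointly to support decisions that the evaluator did not anticipate?*

**A limit for every symmetric decision.** Joint laws of $d$ classes determine the value of every label-symmetric problem to within $O(\log d/d)$, and this rate is optimal (Theorem 4.1). The number $N$ of classes does not enter. Equivalently, an exchangeable classification experiment is determined in Le Cam distance, at this rate, by its $d$-class marginals (Corollary 4.2).

**Certificates for real classifiers.** The universal bounds at order one assume calibration of the full score vector, which the report cannot confirm. Our certificate is valid without calibration. Its accuracy requires only calibration on sets of $d$ classes, and that is a property of the report itself.

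**The continuation of the quarter limit.** For fixed shortlists we find the rate jointly in $k$ and $d$, and the sharp asymptotic constant (Theorem 4.3). The value $1/4$ is the first term of a sequence asymptotic to $\beta/(2d)$. The logarithm in Theorem 4.1 is therefore the cost of letting the form of the decision depend on the example.

Table 1: **Worst-case ambiguity of an order-$d$ report,** with $N$ unrestricted and top-1 accuracy supplied.

| Scores | Decision | Ambiguity |
|---|---|---|
| Posterior | Top-$k$ list, $k\ge2$ | $\Theta(\min\{1/d,\ k/d^2\})$ |
| Posterior | Top-$k$ list, worst $k$ | $(\beta/2+o(1))/d$ |
| Posterior | Any symmetric problem | $\Theta(\log d/d)$ |
| Posterior | Any problem | $1$ |
| Arbitrary | Top-$k$ list, worst $k$ | $1$ |

## 2 Related Work

**Per-class reports.** The closest work is Anonymous (2027), which treats $d=1$ and fixed shortlists. We take from it the compatibility formulation, the size-biased score law, and the use of anchors, diffuse classes, and relabeling in examples. Like that paper, we use the threshold formula of Ogryczak & Tamir (2003).

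**Calibration for downstream decisions.** Zhao et al. (2021) calibrate for problems with boundedly many actions, and Gopalan et al. (2022) calibrate against low-degree polynomials. Gopalan, Hu & Rothblum (2024) use Jackson's theorem to handle Lipschitz functions of one linear projection of the scores. They also show that testing full calibration needs exponentially many samples in $N$. Our problems have arbitrarily many actions, and their values depend on the whole sorted score vector.

**Moments and bounded indistinguishability.** For Boolean vectors, the information in $d$-wise marginals is governed by approximate degree (Linial & Nisan, 1990; Bogdanov et al., 2016; Williamson, 2026). Our fixed-$k$ rate reduces to the degree bounds of Paturi (1992) and de Wolf (2008). On an interval, $d$ moments determine a law to Wasserstein distance $O(1/d)$ (Kong & Valiant, 2017). Bernstein's constant also appears in the moment-matching argument of Cai & Low (2011). Multivariate Jackson theorems (Newman & Shapiro, 1964) lose a factor that grows with dimension.

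**Sources of the techniques.** Appendix A is a polynomial analogue of quantum amplitude and gradient estimation (Brassard et al., 2002; Jordan, 2005; van Apeldoorn, 2021). Noisy Haar coefficients are standard in private range queries (Xiao et al., 2011). Spending precision on plausible candidates recalls median elimination (Even-Dar et al., 2006). The exchangeability step comes from the analysis of posterior sampling (Russo & Van Roy, 2014). Joining indistinguishable pairs through an outer code is a form of dual block composition (Sherstov, 2013).

## 3 Reports, Compatibility, and Decisions

Let $P$ be the joint law of a score vector $S$ in the simplex $\Delta_N$ and a label $X\in[N]$. Its *order-$d$ report* is
$$\Big(\mathrm{Law}\big((S_i,\mathbf 1\{X=i\})_{i\in I}\big)\Big)_{I\subseteq[N],\ |I|\le d}.$$
Laws with the same report are *compatible*. We call $P$ a *posterior law* if $\Pr\{X=i\mid S\}=S_i$, and *exchangeable* if it is invariant under relabeling the classes. A report is *calibrated* if $\Pr\{X=i\mid S_I\}=S_i$ whenever $i\in I$ and $|I|\le d$.

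**What a report fixes.** A function $g(s,x)$ has *order $d$* if it is a sum, over $|I|\le d$, of bounded Borel functions of $(s_i,\mathbf 1\{x=i\})_{i\in I}$. Orders add under multiplication, and the report determines $\mathbb E_Pg$. Put $\bar g(s)=\sum_xs_xg(s,x)$. If the report is calibrated, then $P$ is compatible with the posterior law that has the same score distribution. In that case $\mathbb E_Pg(S,X)=\mathbb E_P\bar g(S)$.

**Symmetric decisions.** A decision problem is a finite set $\mathcal A\subset[0,1]^N$, where action $a$ pays $a_x$ on label $x$. Its value function is $V(s)=\max_{a\in\mathcal A}\langle a,s\rangle$. The problem is *symmetric* if $\mathcal A$ is closed under coordinate permutations.

Let $F_k(s)$ be the sum of the $k$ largest coordinates, and let $n_t(s)=\#\{i:s_i>t\}$. Then
$$F_k(s)=\min_{t\ge0}\Big\{kt+\sum_i(s_i-t)_+\Big\}=\int_0^1\min\{k,n_t(s)\}\,dt.\tag{1}$$
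Write $\mathcal A^\downarrow$ for the nonincreasing actions. Each $a\in\mathcal A^\downarrow$ defines a probability distribution $\omega_a(k)=a_k-a_{k+1}$ on $\{0,\dots,N\}$, with $a_0=1$ and $a_{N+1}=0$. Every distribution on this set arises from some nonincreasing vector in $[0,1]^N$. For a symmetric problem,
$$V(s)=\max_{a\in\mathcal A^\downarrow}\sum_k\omega_a(k)F_k(s).\tag{2}$$

**Ambiguity.** Let $\mathcal E_d$ be the supremum of $|\mathbb E_PV-\mathbb E_{P'}V|$ over all $N$, all symmetric problems, and all compatible posterior laws with equal top-1 accuracy. Define $E_{k,d}$ in the same way with $V=F_k$. The constants of Anonymous (2027) are the $E_{k,1}$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Block posteriors.** Our lower bounds share one construction. Take an anchor class with score $1/(M+1)$, and $M$ blocks of $D^{m-1}$ classes each. A block of *type* $u\in[m]$ spreads mass $1/(M+1)$ evenly over its first $D^{u-1}$ classes. Random types, followed by a uniform relabeling, define a finitely supported exchangeable posterior law with top-1 accuracy $1/(M+1)$.

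Any $d$ classes meet at most $d$ blocks. Two type distributions with equal $d$-wise marginals therefore give compatible laws. In particular, this holds if the types are i.i.d. from a random $p\in\Delta_m$ whose two possible laws have equal moments through degree $d$. Counting classes gives
$$F_k=\frac{1+\min\{k-1,\ \#\{\text{blocks of type }1\}\}}{M+1}+O(k/D)\qquad(m=2),\tag{3}$$
$$F_{M^u+1}=\frac{\#\{\text{blocks of type}\le u\}}{M}+O(1/M)\qquad(D=M).\tag{4}$$

## 4 Sharp Information Limits and Decision Certificates

The upper bound also allows class-dependent *stakes* $\sigma\in[0,1]^N$. Action $a$ then pays $\sigma_xa_x$, and the value function is $V(\sigma s)$, where the product is coordinatewise.

**Theorem 4.1 (Ambiguity at every order).** *Let $d\ge2$.*

***(i) Universal certificate.*** *For every $N$, every symmetric problem, and all stakes, there are a randomized decision rule and a function $g$ of order $d$ such that, for all $s\in\Delta_N$ and $x\in[N]$,*
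$$g(s,x)\le\text{expected payoff of the rule on scores }s\text{ and label }x,$$
$$\bar g(s)\ge V(\sigma s)-C\,\frac{\log d}{d}.$$

***(ii) Sharp dimension-uniform rate.***
$$c\,\frac{\log d}{d}\le\mathcal E_d\le C\,\frac{\log d}{d}.$$
*The lower bound holds already for finitely supported exchangeable laws.*

A recipient can evaluate $\mathbb E_Pg$ from the report. The rule earns at least this much under every compatible law, including those that are not posterior laws. If the report is calibrated, this guarantee is at least the predicted value $\mathbb E_PV(\sigma S)$ minus $C\log d/d$.

The upper bound in (ii) follows from (i). For compatible posterior laws and unit stakes,
$$\mathbb E_{P'}V\ge\mathbb E_{P'}g=\mathbb E_Pg\ge\mathbb E_PV-C\log d/d.\tag{5}$$

**Designing the certificate.** Sampling $d$ labels from $s$ and reading their scores is an operation of order $d$. It estimates the curve $k\mapsto F_k(s)$ only to accuracy $d^{-1/2}$. We instead build polynomial kernels that measure all Haar coefficients of the cumulative score mass at once. Their error at a prescribed rank is $O(\log d/d)$, but the maximum in (2) can select ranks where the error is unusually large. We therefore measure again, more precisely, wherever the relevant rank has become likely. Those regions are small, and the orders of the extra measurements form a geometric series (Appendices A–C).

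**Matching lower bounds.** At each of $L\asymp\log d$ frequency scales, we hide one bit in the choice between a lattice and a distant translate. Polynomials of degree $d$ can read only a fraction of these bits at once. An outer code then makes two well-separated families of bit patterns indistinguishable, and a decision problem detects the separation (Appendix D).

### 4.1 From Certificates to Comparison of Experiments

**Corollary 4.2 (Le Cam distance).** *Let $P$ and $P'$ be finitely supported, exchangeable, and compatible at order $d\ge2$, with $P$ a posterior law. Some randomized transformation of the scores alone turns $P'$ into a law within total variation $C\log d/d$ of $P$. This rate is optimal.*

*Proof.* We use the randomization argument of Le Cam (1964). By the minimax theorem, the least attainable distance is
$$\max_{a(\cdot)}\Big\{\mathbb E_P\,a_X(S)-\mathbb E_{P'}\max_q\mathbb E_{P'}[a_X(q)\mid S]\Big\},$$
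where $q$ ranges over the score support of $P$ and $a(q)\in[0,1]^N$. The objective is concave and invariant under relabeling, so it has an equivariant maximizer. The range of this maximizer is a symmetric problem. The first term is at most $\mathbb E_PV$. The second is the best payoff under $P'$, hence at least $\mathbb E_{P'}g=\mathbb E_Pg$. This proves the bound.

Conversely, a transformation with error $\varepsilon$ transfers any rule with loss at most $\varepsilon$. Theorem 4.1(ii) therefore gives optimality. □

### 4.2 Fixed Shortlists and Bernstein's Constant

Let $e_n(b)$ be the least uniform error in approximating $|x-b|$ on $[-1,1]$ by a polynomial of degree at most $n$. Bernstein (1914; 1938) proved that
$$n\,e_n(b)\longrightarrow\beta\sqrt{1-b^2}\qquad(|b|<1).\tag{6}$$

**Theorem 4.3 (Shortlist ambiguity).**

***(i) All ranks and orders.*** *For $k\ge2$ and $d\ge1$,*
$$c\,\frac{\min\{k,d\}}{d^2}\le E_{k,d}\le C\,\frac{\min\{k,d\}}{d^2}.$$

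***(ii) Sharp constant.*** *For every $d$, we have $\sup_kE_{k,d}\ge e_d(0)/2$. Moreover,*
$$\lim_{d\to\infty}d\,\sup_kE_{k,d}=\beta/2.$$

Since $e_1(0)=1/2$, the lower bound at $d=1$ equals the known limit $1/4$. The proof is in Appendix E.

## 5 What Reports Retain Without Symmetry or Calibration

**Proposition 5.1 (Both hypotheses are needed).** *Fix $d$ and $\varepsilon>0$.*

*(i) Two compatible posterior laws can have values differing by more than $1-\varepsilon$ in a nonsymmetric problem.*

*(ii) Two compatible laws with an uncalibrated report can have top-$k$ coverages differing by more than $1-\varepsilon$, for some $k$.*

*In both cases the top-1 accuracies agree.*

*Proof.* (i) Use classes $\mathbb F_\ell^2$ for a large prime $\ell$. Let $f$ be a uniformly random polynomial of degree below $d$. Take $S$ uniform on the graph of $f(x)$ under one law, and on the graph of $f(x)+x^d$ under the other. Values at $d$ distinct points are independent and uniform in both cases, so the laws are compatible. Let the actions be indicators of graphs of polynomials of degree below $d$. The two values are $1$ and at most $d/\ell$.

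(ii) Lagrange interpolation at $d+1$ fixed points of $[0,1]$ gives a signed measure $\tau$, of norm $O_d(\eta)$, with the same moments through degree $d$ as $\delta_{1/2+\eta}-\delta_{1/2-\eta}$. Normalize $\delta_{1/2+\eta}+\tau^-$ and $\delta_{1/2-\eta}+\tau^+$, and use them as the laws of $p_1$ in the block construction with $m=2$ and $D=3$.

Append a class with half the anchor's score, renormalize, and make this class always the true label. Its rank is two plus the number of type-1 blocks. For $k=\lfloor M/2\rfloor$ and large $M$, the coverage gap is $1-O_d(\eta)$. □

## 6 Conclusion

For calibrated reports and symmetric decisions, the order a report needs depends only on the desired accuracy $\varepsilon$. It is $\Theta(\varepsilon^{-1/2})$ for one fixed shortlist length, $\Theta(\varepsilon^{-1})$ for all fixed lengths, and $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ for all symmetric decisions.

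These are population statements. We have not optimized the constants in Theorem 4.1, and we claim neither an efficient construction of its certificate nor a sample-complexity bound. The exact value of $\sup_kE_{k,d}$ for each $d\ge2$ remains open.

## Appendix Navigation

| Claim | Proof |
|---|---|
| Polynomial measurement of many linear statistics | Appendix A |
| Accuracy at a location chosen by the scores | Appendix B |
| Theorem 4.1(i) | Appendix C |
| Lower bound in Theorem 4.1(ii) | Appendix D |
| Theorem 4.3 | Appendix E |

# BLOCK I: THE UNIVERSAL CERTIFICATE

In this block $m=2^L$ exceeds a sufficiently large absolute constant. We build a certificate of order $CmL$ and error $C/m$.

## A Polynomial Measurements

**Lemma A.1 (Phases on a short interval).** *Let $0<\theta\le1$ and $R\theta\ge1$. There is a complex polynomial $Q$ of degree at most $3R\sqrt\theta$ such that $|Q|\le1$ on $[0,1]$ and, for every integer $b\ge1$,*
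$$|Q(y)-e^{iRy}|\le C_b(R\theta)^{-b}\qquad(0\le y\le\theta).$$

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and vanishes beyond $2$. Consider the periodic function $\chi(\sin^2x/\theta)\,e^{iR\sin^2x}$. Within one period, the amplitude $\chi(\sin^2x/\theta)$ has support of length $O(\sqrt\theta)$, and its $j$th derivative is $O_j(\theta^{-j/2})$.

Let $|n|>6R\sqrt\theta$. On that support, the phase $\varphi(x)=R\sin^2x-nx$ satisfies $|\varphi'|\ge|n|/2$ and $|\varphi^{(j+1)}|\le2^j|n|\theta^{-j/2}$ for $j\ge1$. Integrating by parts $b+1$ times bounds the $n$th Fourier coefficient by $C_b\sqrt\theta\,(|n|\sqrt\theta)^{-b-1}$. These bounds sum to at most $C_b(R\theta)^{-b}$.

The Fourier series truncated at $6R\sqrt\theta$ is even and $\pi$-periodic. It is therefore a polynomial in $y=\sin^2x$ of the stated degree. Divide it by one plus the uniform truncation error. □

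**Haar coefficients.** A *node* is a dyadic interval $I\subseteq[m]$ with at least two points. In Appendices A and B, $|I|=\#I/m$ denotes normalized counting measure. Let $h_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and zero elsewhere.

For $p\in\Delta_m$ put $\Phi_p(u)=p_1+\dots+p_u$. Let $\Psi_p=\sum_Ic_I(p)h_I$ be $\Phi_p$ minus its mean. Then
$$\Phi_p(u)=1+\Psi_p(u)-\Psi_p(m),\qquad c_I(p)=\langle\phi_I,p\rangle,\tag{7}$$
where $\phi_I(v)=(\#I)^{-1}\sum_{u\ge v}h_I(u)$ satisfies $0\le\phi_I\le\mathbf 1_I$. Call $p$ *balanced* if $\max_up_u\le2/m$.

Fix a real even Schwartz function $\psi$ with $\|\psi\|_2=1$ whose unitary Fourier transform $\widehat\psi$ is supported in $[-1,1]$. The density $\psi^2$ has mean zero and finite moments of all orders.

**Lemma A.2 (Simultaneous measurement).** *Let $m^{-1/2}\le\theta\le1$ and $0<\alpha\le1/m$. Let $A$ be a set of nodes whose union has measure at most $\theta$. There is a subprobability kernel from $\Delta_m$ to $\mathbb R^A$ with two properties.*

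1. *The mass of each Borel set is a polynomial in $p$ of degree at most $C\sqrt{\theta L}/\alpha$.*
2. *For balanced $p$, it is within $m^{-10}$ in $L^1$ of the law of $(c_I(p)+\alpha\zeta_I)_{I\in A}$, where the $\zeta_I$ are independent with density $\psi^2$.*

*Proof.* **Step 1: typical frequencies.** Let the $\xi_I$ be independent with density $|\widehat\psi|^2$, and put $f_\xi=\alpha^{-1}\sum_{I\in A}\xi_I\phi_I$. Each point lies in $L$ nodes, so $\mathbb E\|\alpha f_\xi\|_4^4\le3L^2\theta$.

The map $\xi\mapsto\|\alpha f_\xi\|_4$ is convex. Nodes of equal length are disjoint, so its Euclidean Lipschitz constant is at most $\sum_{l:\,2^{-l}\le\theta}2^{-l/4}\le7\theta^{1/4}$. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10). Hence, with $R=C\sqrt L/\alpha$,
$$\|f_\xi\|_4^4\le\theta R^4\tag{8}$$
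outside a set of probability $m^{-24}$.

**Step 2: polynomial phases.** Suppose (8) holds. Let $f_0$ be the part of $f_\xi$ where $|f_\xi|\le R$. For $j\ge1$, let $f_j$ be the part where $2^{j-1}R<|f_\xi|\le2^jR$. Since $|f_\xi|\le L/\alpha$, only indices with $2^j\le2\sqrt L$ occur. The support of $f_j$ has measure at most $16^{1-j}\theta$.

The linear forms $\langle f_j^\pm,p\rangle/(2^jR)$ therefore lie in $[0,1]$ for every $p$. For balanced $p$ they are at most $\theta_j=\min\{1,32\cdot16^{-j}\theta\}$. Apply Lemma A.1, or its conjugate, to each form with parameters $2^jR$ and $\theta_j$. Here $2^jR\theta_j\ge\sqrt m/(8L^{3/2})$, so each error is at most $m^{-13}$.

The product of these polynomials is a polynomial $P_\xi(p)$ of degree at most $C\sum_j2^{-j}R\sqrt\theta$. It satisfies $|P_\xi|\le1$ on $\Delta_m$, and
$$|P_\xi(p)-e^{-i\langle f_\xi,p\rangle}|\le m^{-12}$$
for balanced $p$. Set $P_\xi=0$ when (8) fails.

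**Step 3: squaring.** Let $\Upsilon_p$ be the inverse Fourier transform of $\xi\mapsto P_\xi(p)\prod_I\widehat\psi(\xi_I)$. By Plancherel's theorem, $\|\Upsilon_p\|_2\le1$. For balanced $p$, the function $\Upsilon_p$ is within $2m^{-12}$ in $L^2$ of $\prod_I\psi(y_I-c_I(p)/\alpha)$. The kernel that draws $y$ with density $|\Upsilon_p|^2$ and outputs $\alpha y$ has both properties. □

## B Accuracy at a Location Chosen by the Scores

Let $\mathcal S$ be the finite set of nonnegative vectors with coordinates in $(Nm)^{-1}\mathbb Z$ and sum at most one. A subprobability kernel on $\mathcal S$ has *order $n$* if the mass of each Borel set is an order-$n$ function of $s$. Such functions form a finite-dimensional space. Consequently post-processing preserves order, and orders add when kernels are applied in sequence, even adaptively.

Order the points $z=(t,\tau)$ of $\mathcal Z=[0,\infty)\times[0,1]$ by decreasing $t$, and then by increasing $\tau$. Let $\lambda_s$ be the following law on $\mathcal Z$. Choose class $i$ with probability $s_i$ and set $t=s_i$; with the remaining probability set $t=0$. Draw $\tau$ uniformly and independently. Let $G_s(z)$ be the $\lambda_s$-mass up to $z$. For $t>0$,
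$$G_s(t,\tau)=\sum_is_i\big(\mathbf 1\{s_i>t\}+\tau\mathbf 1\{s_i=t\}\big).$$

**Lemma B.1 (Resampling).** *Let $(S,Z)$ have any joint law on $\mathcal S\times\mathcal Z$. There is an observation $T$, drawn from a probability kernel applied to $S$ alone, with two properties.*

1. *For every $s$, this kernel is within $1/m$ in $L^1$ of a fixed subprobability kernel of order $CmL$.*
2. *If $S'$ is a fresh draw from the conditional law of $S$ given $T$, then*
$$\mathbb E\,\big(G_S(Z)-G_{S'}(Z)\big)^2\le C/m^2.$$

*Proof.* **Step 1: cells.** Draw $mr-1$ independent points from $\lambda_S$, where $r=\lceil CL\rceil$. This is a kernel of order $mr-1$. Cut $\mathcal Z$ into $m$ consecutive cells at every $r$th sample point. Let $p\in\Delta_m$ list the $\lambda_S$-masses of the cells. For fixed cuts, $p$ has order one in $S$.

The $G_S$-values of the sample points are independent and uniform, so
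$$\Pr\{p_u>2/m\}=\Pr\{\mathrm{Bin}(mr-1,2/m)<r\}\le e^{-cr}.$$
Thus $p$ is balanced with probability at least $1-m^{-10}$, for each value of $S$. Using a fair coin, let $U$ be either $m$ or the index of the cell containing $Z$.

**Step 2: adaptive measurements.** Put $\alpha=1/(m\sqrt L)$. For every node $I$ and every $j\ge0$, define
$$Y_{I,j}=c_I(p)+\alpha2^{-j}\zeta_{I,j}.$$
The $\zeta_{I,j}$ have density $\psi^2$ and are independent of each other and of everything above. Let $\Omega_j$ be the set of nodes for which $Y_{I,j}$ has been revealed. First reveal the cuts and all $Y_{I,0}$.

At any stage, let $\pi$ be the conditional law of $U$ given what has been revealed, and put $w_I=\pi(I)/|I|$. For $j\ge1$, let $A_j$ be the set of nodes contained in some node $J$ with $w_J\ge2^{16j}$. The maximal such $J$ are disjoint, so the union of $A_j$ has measure at most $2^{-16j}$. If the deterministic inequality
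$$\mathbb E\sum_{I\in A_j\setminus\Omega_j}\pi(I)\le4^{-j}L\tag{9}$$
fails for some $j\ge1$, take the least such $j$ and reveal $Y_{I,j}$ for all $I\in A_j\setminus\Omega_j$. Repeat until (9) holds for every $j\ge1$.

A step of type $j$ increases $\mathbb E\,\#\{I\in\Omega_j:U\in I\}$ by more than $4^{-j}L$. This quantity is at most $L$, so there are at most $4^j$ steps of type $j$. There are none if $2^{16j}>m$, because $A_j$ is then empty. The process therefore stops. Let $T$ be everything revealed. From now on, $\pi$, $w_I$, $A_j$, and $\Omega_j$ have their final values.

**Step 3: total order.** Each step chooses its nodes from earlier observations, so its noise is fresh. Replace a step of type $j\ge0$ by the kernel of Lemma A.2, with $\theta=2^{-8j}\ge m^{-1/2}$ and noise scale $\alpha2^{-j}$. Its degree is at most $C8^{-j}mL$. The total order is at most
$$mr+C\sum_{j\ge0}4^j8^{-j}mL\le CmL.$$
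There are fewer than $m$ steps. Adding their errors and the probability of imbalance proves the first property.

**Step 4: error at the true location.** Put $j(I)=\max\{j:I\in\Omega_j\}$ and $\widehat\Psi=\sum_IY_{I,j(I)}h_I$. The error is
$$e=\widehat\Psi-\Psi_p=\sum_Ie_Ih_I,\qquad e_I=\alpha2^{-j(I)}\zeta_{I,j(I)}.$$
Each $\Omega_j$ is closed under passing to subnodes. Hence $j(I)$ is nondecreasing along the path from the root to $U$, and the nodes with $j(I)=j$ form a segment of this path. Their contribution to $|e(U)|$ is at most $2\alpha2^{-j}$ times the largest absolute partial sum of $\zeta_{I,j}h_I(U)$ along the whole path. Since $U$ is independent of the noise, Doob's inequality gives
$$\big(\mathbb E\,e(U)^2\big)^{1/2}\le C\sum_j2^{-j}\alpha\sqrt L\le C/m.\tag{10}$$

**Step 5: a weighted fourth moment.** Fix $\gamma=1/48$. We claim that
$$H:=\mathbb E\sum_I\pi(I)(1+w_I)^{2\gamma}e_I^4\le CL\alpha^4.\tag{11}$$
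The variable $\zeta_I^*=\sup_j2^{-j/2}|\zeta_{I,j}|$ has bounded moments of every order, and $e_I^4\le\alpha^44^{-j(I)}(\zeta_I^*)^4$.

A node with $(\zeta^*_I)^4>(1+w_I)^\gamma$ contributes at most $\alpha^4|I|(\zeta_I^*)^{12+4/\gamma}$. Since $\sum_I|I|=L$, these nodes contribute at most $CL\alpha^4$ in expectation.

Any other node contributes at most $\alpha^4\pi(I)(1+w_I)^{1/16}4^{-j(I)}$. Let $j\ge0$ be the largest integer with $w_I\ge2^{16j}$, taking $j=0$ if there is none. Then $(1+w_I)^{1/16}\le2^{j+2}$.

- If $I\in\Omega_j$, the contribution is at most $4\alpha^4\pi(I)$. These terms sum to at most $4L\alpha^4$.
- Otherwise $j\ge1$ and $I\in A_j\setminus\Omega_j$. By (9), these terms have expected sum at most $\alpha^4\sum_{j\ge1}2^{j+2}4^{-j}L=4L\alpha^4$.

This proves (11).

**Step 6: error at a resampled location.** Draw a fresh $U'\sim\pi$, and condition on all the other variables. Let $I_0\supset\dots\supset I_L=\{U'\}$ be the dyadic intervals containing $U'$, and put $w_l=\pi(I_l)/|I_l|$. For $l<L$, put
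$$e_l=e_{I_l},\qquad\epsilon_l=h_{I_l}(U'),\qquad b_l=\mathbb E[\epsilon_l\mid I_l].$$
Then $w_0=1$ and $w_{l+1}=w_l(1+b_l\epsilon_l)$. For $0<a<1$, the binomial series gives
$$\mathbb E[w_{l+1}^{-a}\mid I_l]=w_l^{-a}\,\frac{(1+b_l)^{1-a}+(1-b_l)^{1-a}}2\le w_l^{-a}\Big(1-\frac{a(1-a)}2b_l^2\Big).$$
Telescoping yields $\mathbb E[\sum_{l'\ge l}w_{l'}^{-a}b_{l'}^2\mid I_l]\le C_aw_l^{-a}$. Use this first with $a=\gamma$ and then with $a=2\gamma$. For $\Gamma=\sum_lw_l^{-\gamma}b_l^2$, we obtain
$$\mathbb E\Gamma^2\le2\,\mathbb E\sum_lw_l^{-\gamma}b_l^2\sum_{l'\ge l}w_{l'}^{-\gamma}b_{l'}^2\le C\,\mathbb E\sum_lw_l^{-2\gamma}b_l^2\le C.$$

Now remove the conditioning, and write
$$e(U')=\sum_le_l(\epsilon_l-b_l)+\sum_le_lb_l.$$
The first sum is a martingale, with second moment at most $\mathbb E\sum_le_l^2\le\sqrt{LH}$. The square of the second sum is at most $\Gamma\sum_lw_l^\gamma e_l^2$. By Cauchy–Schwarz, its expectation is at most $C\sqrt{LH}$. Hence
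$$\mathbb E\,e(U')^2\le CL\alpha^2=C/m^2.\tag{12}$$

**Step 7: conclusion.** Let $p'$ list the $\lambda_{S'}$-masses of the same cells. The triples $(T,p',U)$ and $(T,p,U')$ have the same law, and $\widehat\Psi$ is a function of $T$. So (10) and (12) give
$$\mathbb E\big(\Psi_p(U)-\Psi_{p'}(U)\big)^2\le C/m^2.$$
By (7) and the definition of $U$, the same bound holds for $\Phi_p-\Phi_{p'}$ at the cell containing $Z$. Both $p$ and $p'$ are balanced with probability at least $1-2m^{-10}$. On that event, the two cumulative masses are within $2/m$ of $G_S(Z)$ and $G_{S'}(Z)$, respectively. □

## C Complete Proof of the Universal Certificate

### C.1 Choosing the form of the action

**Lemma C.1.** *For every symmetric problem there is a subprobability kernel $\kappa$ from $\mathcal S$ to $\mathcal A^\downarrow$, of order $CmL$, such that*
$$\sum_a\kappa(s,a)\sum_k\omega_a(k)F_k(s)\ge V(s)-C/m\qquad(s\in\mathcal S).$$

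*Proof.* The kernels of this order form a polytope. By the minimax theorem, it suffices to prove the inequality on average under an arbitrary law of $S$, with $\kappa$ allowed to depend on that law.

Let $a(s)$ attain the maximum in (2), and draw $K\sim\omega_{a(S)}$. We will apply Lemma B.1 with a suitable $Z$ and output $a(S')$. The pair $(S,S')$ is exchangeable, so the average loss equals
$$\mathbb E\,[F_K(S)-F_K(S')].$$

For $z=(t,\tau)$ with $t>0$, put $B_s(z)=\sum_i(\mathbf 1\{s_i>t\}+\tau\mathbf 1\{s_i=t\})$. This is the size of a fractional shortlist of mass $G_s(z)$, so $B_s(z)\le k$ implies $G_s(z)\le F_k(s)$. Also,
$$G_s(z)-tB_s(z)=\sum_i(s_i-t)_+=\int_0^1G_s(t/v,0)\,dv.\tag{13}$$

Write $\Delta=G_S-G_{S'}$, and set $\eta_i=2^i/m$ for $i\ge1$. If $F_K(S)>\eta_i$, choose $z=(t,\tau)$, as a function of $(S,K,i)$, with $t>0$ and $G_S(z)=F_K(S)-\eta_i$. By (1) and (13), $t(K-B_S(z))\ge\eta_i$. Suppose that
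$$|\Delta(z)|\le\eta_i\quad\text{and}\quad\Big|\Delta(z)-\int_0^1\Delta(t/v,0)\,dv\Big|\le\eta_i.$$
The second inequality and (13) give $B_{S'}(z)\le K$. The first then gives $F_K(S')\ge G_{S'}(z)\ge F_K(S)-2\eta_i$.

Let $Z_i$ equal $z$ or $(t/v,0)$, each with probability $1/2$, where $v$ is uniform on $(0,1)$. Define $Z_i$ arbitrarily if $F_K(S)\le\eta_i$. Markov's inequality gives
$$\Pr\{F_K(S)-F_K(S')>2\eta_i\}\le6\eta_i^{-2}\,\mathbb E\Delta(Z_i)^2.$$
Finally, let $Z=Z_i$ with probability $2^{-i}$. Its definition involves neither $T$ nor $S'$, so Lemma B.1 applies. We obtain
$$\mathbb E[F_K(S)-F_K(S')]\le2\eta_1+\sum_i2\eta_i\cdot6\eta_i^{-2}\,\mathbb E\Delta(Z_i)^2=\frac4m+12m\,\mathbb E\Delta(Z)^2\le\frac Cm.$$
Replacing the kernel of $T$ by its approximation of order $CmL$ costs at most $1/m$ more. □

### C.2 Certifying the realized payoff

By Jackson's theorem, some polynomial of degree $O(m)$ maps $[-1,1]$ into $[0,1]$, is at most $1/3$ on $[-1,0]$, and is at least $2/3$ on $[1/m,1]$. Compose it with the majority probability of $O(\log m)$ coin tosses, and subtract $1/(2m)$. The result is a polynomial $Q$ of degree $O(mL)$ with
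$$-1/m\le Q\le1\text{ on }[-1,1],\qquad Q\le0\text{ on }[-1,0],\qquad Q\ge1-1/m\text{ on }[1/m,1].$$

Put $r=\sigma s$. Let $\mathrm{rk}(x)$ be the rank of class $x$ in $r$, with ties broken by index. Define
$$g_k(s,x)=Q\big(\min\{1,kr_x\}-(\mathrm{rk}(x)-1)r_x\big).$$
The argument lies in $[-1,1]$. Since $\mathrm{rk}(x)-1$ is a sum of comparisons of $x$ with one other class, $g_k$ has order $1+\deg Q$.

If $\mathrm{rk}(x)>k$, the argument is nonpositive. If $\mathrm{rk}(x)=j\le k$, the argument is at least $r_{(j)}+\dots+r_{(k)}$. Hence the top-$k$ classes with argument below $1/m$ have total $r$-mass below $1/m$. It follows that
$$g_k(s,x)\le\mathbf 1\{\mathrm{rk}(x)\le k\},\qquad\sum_xr_xg_k(s,x)\ge F_k(r)-2/m.\tag{14}$$

*Proof of Theorem 4.1(i).* Round each coordinate of $r$ down to obtain $\tilde r\in\mathcal S$. This changes each $F_k$ by at most $1/m$.

The rule draws $a$ from $\kappa(\tilde r,\cdot)$ and plays the permuted action $(a_{\mathrm{rk}(x)})_x$. With the leftover probability it plays arbitrarily. Set
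$$g(s,x)=\sigma_x\sum_a\kappa(\tilde r,a)\sum_k\omega_a(k)\,g_k(s,x).$$
This function has order $CmL$. Since $a_{\mathrm{rk}(x)}=\sum_k\omega_a(k)\mathbf 1\{\mathrm{rk}(x)\le k\}$ and payoffs are nonnegative, $g$ is at most the expected payoff. Lemma C.1 and (14) give $\bar g(s)\ge V(\sigma s)-C/m$.

Choose the largest power of two $m$ for which this order is at most $d$. Then $1/m=O(\log d/d)$. For bounded $d$, the choice $g=0$ suffices after enlarging $C$. □

# BLOCK II: MATCHING CONSTRUCTIONS

## D The Logarithmic Lower Bound and Its Posterior Realization

Since $\mathcal E_d$ is nonincreasing in $d$, we may assume that $d$ is large. Let $L$ be the largest even integer with $m=2^L\le d^{1/4}$, and put
$$r=\frac{4d}{\sqrt L},\qquad\varepsilon=\frac{\sqrt L}r=\frac L{4d}.$$

### D.1 Separated laws with equal low frequencies

Split $v\in\mathbb R^{m-1}$ into groups $v^{(l)}=(v_j)_{2^l\le j<2^{l+1}}$ for $0\le l<L$. Let $\mathsf D$ multiply group $l$ by $2^{-l}$.

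**Lemma D.1.** *There are discrete sets $\mathcal V_0\ni0$ and $\mathcal V_1$ in $\mathbb R^{m-1}$, each a finite union of lattice translates, and probability laws $\mu_0,\mu_1$ on them, such that:*

1. *the characteristic functions of $\mu_0$ and $\mu_1$ agree on $|\xi|<5d/2$;*
2. *$|\mathsf Dv-\mathsf Dv'|\ge c\varepsilon$ for all $v\in\mathcal V_0$ and $v'\in\mathcal V_1$;*
3. *under both laws, $\mathbb E|\mathsf Dv|^4\le C\varepsilon^4$ and $\mathbb E|v|^4\le C\varepsilon^2/d$.*

*Proof.* **One scale.** Let $n=2^l$. By the Minkowski–Hlawka theorem, $\mathbb R^n$ contains a lattice of covolume one whose nonzero vectors have length at least $c\sqrt n$ (Conway & Sloane, 1999). By a volume comparison, every lattice of covolume one has covering radius at least $c\sqrt n$. Taking the dual and rescaling gives a lattice $\Lambda_l$ and a point $t_l$ with two properties:

- the dual lattice $\{\eta:\langle\eta,\Lambda_l\rangle\subseteq2\pi\mathbb Z\}$ has no nonzero vector shorter than $3r$;
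- $\mathrm{dist}(t_l,\Lambda_l)\ge cn/r$.

Let $W_l$ be the density of $(2\sqrt n/r)(\zeta_1,\dots,\zeta_n)$, where the $\zeta_j$ are independent with density $\psi^2$. Its Fourier transform is supported in the ball of radius $r$. For $b\in\{0,1\}$, set
$$\mu_l^b=\mathrm{covol}(\Lambda_l)\sum_{v\in\Lambda_l+bt_l}W_l(v)\,\delta_v.$$
By Poisson summation, the Fourier transforms of $\mu_l^b$ and $W_l$ agree on $|\xi|<2r$. In particular, $\mu_l^b$ is a probability law with the same moments as $W_l$.

**Joining the scales.** The binary entropy of $1/10$ is below $1/2$. For large $L$, the Gilbert–Varshamov bound therefore gives a linear code $\mathcal C_0\subset\mathbb F_2^L$ of dimension $L/2$ whose dual has minimum distance above $L/10$. Counting Hamming balls gives a coset $\mathcal C_1$ at distance above $L/10$ from $\mathcal C_0$.

Let $\mu_i$ be the average of $\bigotimes_l\mu_l^{b_l}$ over $b\in\mathcal C_i$. Let $\mathcal V_i$ be the union of the sets $\prod_l(\Lambda_l+b_lt_l)$ over $b\in\mathcal C_i$.

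If $|\xi|<5d/2$, fewer than $L/10$ groups have $|\xi^{(l)}|\ge2r$. Only the bits of these groups affect the characteristic function at $\xi$, and they are jointly uniform under both cosets. This proves property 1.

Points $v\in\mathcal V_0$ and $v'\in\mathcal V_1$ use different translates in more than $L/10$ groups. Each such group contributes at least $(c/r)^2$ to $|\mathsf Dv-\mathsf Dv'|^2$. This proves property 2.

Finally, Minkowski's inequality gives $(\mathbb E|\mathsf Dv|^4)^{1/2}\le CL/r^2$ and $(\mathbb E|v|^4)^{1/2}\le Cm^2/r^2\le C\varepsilon/\sqrt d$. □

### D.2 Transfer to the simplex

For $1\le j<m$, the vectors
$$\varphi_j(u)=\sqrt{2/m}\,\cos\big(\pi j(u-\tfrac12)/m\big)$$
form an orthonormal basis of the complement of $y_0=m^{-1/2}(1,\dots,1)$. Identify $v$ with $\sum_jv_j\varphi_j$, and set
$$y(v)=\cos|v|\;y_0+\frac{\sin|v|}{|v|}\,v,\qquad p_u(v)=y_u(v)^2.$$
Then $p(v)\in\Delta_m$. Let $\nu_i$ be the law of $p(v)$ under $\mu_i$.

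Each $y_u$ is bounded on real space. It extends to an entire function of size at most $(1+|z|)e^{|\mathrm{Im}\,z|}$, because $|\mathrm{Im}\sqrt{z\cdot z}|\le|\mathrm{Im}\,z|$. By the Paley–Wiener–Schwartz theorem, every polynomial of degree at most $d$ in $p(v)$ has Fourier transform supported in $|\xi|\le2d$.

Such a function is unchanged by convolution with a Schwartz function whose Fourier multiplier equals one near this ball and is supported in $|\xi|<5d/2$. That convolution annihilates $\mu_0-\mu_1$. Hence **$\nu_0$ and $\nu_1$ have equal moments through degree $d$.**

Define a linear map $\Theta$ by
$$\Theta_j(p)=2^{-l-1}\sqrt m\,\langle\varphi_j,p\rangle\qquad(2^l\le j<2^{l+1}).$$
It annihilates constant vectors and satisfies $|\Theta(x)|\le\|x\|_1$. The bounds $|y-y_0|\le|v|$ and $|y-y_0-v|\le|v|^2/2$ give $\|p(v)-\mathbf 1/m-2v/\sqrt m\|_1\le2|v|^2$. Therefore
$$|\Theta(p(v))-\mathsf Dv|\le2|v|^2.\tag{15}$$
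Summation by parts gives
$$\Theta_j(p)=2^{-l}\sqrt m\,\sin\frac{\pi j}{2m}\ \sum_{u=1}^{m-1}\sqrt{\frac2m}\,\sin\frac{\pi ju}m\,\Big(\Phi_p(u)-\frac um\Big).$$
The sine vectors are orthonormal, and the prefactor is at most $\pi/\sqrt m$. Thus $\Theta(p)$ is the image of $(\Phi_p(u)-u/m)_{u<m}$ under an operator of norm at most $\pi$ from $\ell_\infty$ to $\ell_2$.

### D.3 A convex function that separates the laws

For a large absolute constant $B$, let $\mathcal Y$ be the finite set of points $\mathsf Dv$ with $v\in\mathcal V_0$ and $|\mathsf Dv|\le B\varepsilon$. Define
$$f(p)=\frac1{2\pi B\varepsilon}\max_{y\in\mathcal Y}\big\{2\langle\Theta(p),y\rangle-|y|^2\big\}=\frac{|\Theta(p)|^2-\mathrm{dist}(\Theta(p),\mathcal Y)^2}{2\pi B\varepsilon}.$$
The quadratic $|\Theta(p)|^2$ has the same mean under $\nu_0$ and $\nu_1$.

Under $\mu_1$, we always have $\mathrm{dist}(\mathsf Dv,\mathcal Y)\ge c\varepsilon$. Under $\mu_0$, this distance is at most $|\mathsf Dv|\,\mathbf 1\{|\mathsf Dv|>B\varepsilon\}$, whose $L^2$ norm is at most $C\varepsilon/B$. By (15), replacing $\mathsf Dv$ with $\Theta(p(v))$ changes either $L^2$ norm by $O(\varepsilon/\sqrt d)$. Fixing $B$ large enough gives
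$$\int f\,d\nu_0-\int f\,d\nu_1\ge c\varepsilon.\tag{16}$$
By the operator bound in Section D.2, we can write
$$f(p)=\max_{y\in\mathcal Y}\Big\{\sum_{u<m}\rho_y(u)\Phi_p(u)+b_y\Big\},\qquad\|\rho_y\|_1\le1,\quad|b_y|\le2.$$

### D.4 Realization as a symmetric decision

The weights in (2) must be nonnegative. To arrange this, use the mirrored distribution
$$p^*=\tfrac12(p_1,\dots,p_m,p_m,\dots,p_1)$$
on $2m$ types. Its cumulative sums at $u$, $2m-u$, and $2m$ are $\Phi_p(u)/2$, $1-\Phi_p(u)/2$, and $1$. Hence $(f(p)+4)/8$ equals
$$\max_{y\in\mathcal Y}\Big\{\sum_u\frac{\rho_y^+(u)}4\Phi_{p^*}(u)+\sum_u\frac{\rho_y^-(u)}4\Phi_{p^*}(2m-u)+\frac{4+b_y-2\|\rho_y^-\|_1}8\,\Phi_{p^*}(2m)\Big\}.$$
For each $y$, these weights are nonnegative and sum to at most one.

Use block posteriors with $D=M$ and types i.i.d. from $p^*$, where $p\sim\nu_0$ or $p\sim\nu_1$. The two laws are compatible, finitely supported, and exchangeable, and they have equal top-1 accuracy.

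For each $y$, define an action by placing the weight of $\Phi_{p^*}(u)$ at $k=M^u+1$, for every $u\le2m$, and the unused weight at $k=0$. Close this set of actions under permutations. By (2), (4), and the law of large numbers, the two Bayes values converge to $\int(f+4)/8\,d\nu_i$ as $M\to\infty$. By (16), their difference is at least $c\log d/d$ for large $M$. Together with (5), this proves Theorem 4.1(ii). □

# BLOCK III: FIXED SHORTLISTS

## E Proof of the Shortlist Theorem

We use two published bounds for approximating the threshold $\mathbf 1\{n\ge j\}$ on $\{0,\dots,J\}$ by a polynomial in $n$.

- Error $\delta\le1/3$ is achievable with degree $O(\sqrt{jJ}+\sqrt{J\log(1/\delta)})$ (de Wolf, 2008).
- For $1\le j\le J/2$, error $1/3$ requires degree at least $c\sqrt{jJ}$ (Paturi, 1992).

We also use the usual duality. If the best degree-$d$ uniform error for a continuous function on a compact set is $\delta$, then two probability laws with equal moments through degree $d$ give it means differing by $2\delta$.

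### E.1 The joint rate in rank and order

**Upper bound.** The integrand in (1) has order one for $t\ge1/k$, because $n_t\le1/t$.

The function $\min\{a,\sin^2x\}$ is $2\sqrt a$-Lipschitz. By Jackson's theorem, $\min\{a,y\}$ has a degree-$d$ approximation on $[0,1]$ with error $C\sqrt a/d$. Take $y=tn_t$ and $a=kt$. Compatible laws then give means of $\min\{k,n_t\}$ differing by at most $C\sqrt{k/t}/d$. Integrating over $t<1/k$ yields $E_{k,d}\le C/d$.

For the other bound, use this estimate only for $t\le C_1k/d^2$, where it contributes $O(k/d^2)$. For larger $t$, write $\min\{k,n\}=\sum_{j=1}^k\mathbf 1\{n\ge j\}$ and apply de Wolf's bound with $J=\lfloor1/t\rfloor$. If $C_1$ is large, the degree-$d$ error is at most $ke^{-cd^2t}$. Its integral is also $O(k/d^2)$.

**Lower bound.** Put $h=\lceil(k-1)/d\rceil$ and $j=\lfloor(k-1)/h\rfloor$. Then $\min\{k-1,d\}/3\le j\le d$. Let $J=\lceil C_2d^2/j\rceil$ for a large constant $C_2$. Define
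$$n_i=k-1+(i-j)h,\qquad M=n_{J+1}.$$
Then $n_0\ge0$ and $M+1\le(J+2)h$.

Suppose a degree-$d$ polynomial $Q$ approximated $\min\{k-1,n\}$ on $\{0,\dots,M\}$ to within $h/6$. Then $(Q(n_{i+1})-Q(n_i))/h$ would approximate $\mathbf 1\{i<j\}$ on $\{0,\dots,J\}$ to within $1/3$. This contradicts Paturi's bound. So two laws of $n$ with equal moments through degree $d$ give means of $\min\{k-1,n\}$ differing by at least $h/3$.

Give type 1 to a uniformly random set of $n$ blocks, and type 2 to the others. Each pattern on at most $d$ blocks has probability polynomial in $n$ of degree at most $d$, so the block posteriors are compatible. Letting $D\to\infty$ in (3) gives
$$E_{k,d}\ge\frac1{3(J+2)}\ge c\,\frac{\min\{k,d\}}{d^2}.$$

### E.2 The sharp constant

**Lower bound.** The best degree-$d$ error for $\min\{p_1,1/2\}$ on $[0,1]$ is $e_d(0)/4$. Use the two dual laws of $p_1$ in (3), with $k=\lfloor M/2\rfloor$. Letting $D\to\infty$ and then $M\to\infty$ gives $\sup_kE_{k,d}\ge e_d(0)/2$.

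**A uniform scalar bound.** If $b,b'\in[-1,1]$ and $|b-b'|\le\delta$, translating and enlarging the interval gives $e_n(b)\le(1+\delta)e_n(b'/(1+\delta))$. A finite net and (6) yield $\sup_be_n(b)\le(\beta+o(1))/n$. Hence every function $y\mapsto\min\{a,y+b\}$ on $[0,1]$ has degree-$n$ error at most
$$(\beta/4+o(1))/n,\tag{17}$$
uniformly in $a$ and $b$.

**Upper bound.** We approximate $F_k$ by a function of order $d$ with error $(\beta/4+o(1))/d$, uniformly in $k$, $N$, and $s$. Put $d_0=\lceil\sqrt d\rceil$, $d_1=\lfloor d/\log d\rfloor$, and $\eta=d^{-1/5}$.

Sample $d_0$ classes from $s$ and read their scores. Let $\widehat G$ be the empirical version of $G(t)=\sum_is_i\mathbf 1\{s_i>t\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\widehat G-G\|_\infty\le\eta$ except with probability $2e^{-2d^{1/10}}$. Call such a sample *good*. Define
$$\widehat F=\inf_{t\ge0}\Big\{kt+\int_0^1\widehat G(t/v)\,dv\Big\},$$
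$$t_1=\tfrac1k\wedge\inf\{t\ge0:\widehat G(t)\le\widehat F+2\eta\},\qquad t_2=\tfrac1k\wedge\inf\{t\ge0:\widehat G(t)<\widehat F-2\eta\}.$$
For a good sample, (1) and (13) give $|\widehat F-F_k(s)|\le\eta$. Consequently $n_t>k$ for $t<t_1$, and $n_t<k$ for $t>t_2$. The scores strictly between $t_1$ and $t_2$ have total mass at most $6\eta$.

We now replace the integrand in (1). Use $n_t$ for $t>t_2$, and use $k$ for $t<\max\{t_1,t_2/d^2\}$. For a good sample, these replacements cost at most $kt_2/d^2\le d^{-2}$. For each remaining $t$, write
$$\min\{k,n_t\}=t_2^{-1}\min\{kt_2,\ y+(t_2/t)z\},$$
where
$$y=t_2\,\#\{i:s_i\ge t_2\},\qquad z=t\,\#\{i:t<s_i<t_2\}.$$
Both $y$ and $z$ have order one and lie in $[0,1]$. For a good sample, $z\le6\eta$.

Write $z=\sin^2x$ and replace it by $\hat z=\sin^2(x+\xi)$. Here $\xi$ is drawn from a $\pi$-periodic Jackson kernel of degree at most $2d_1$, so that $\mathbb E\xi^2\le C/d_1^2$. The law of $\hat z$ is polynomial in $z$ of degree at most $d_1$. Also $|\hat z-z|\le2\sqrt z|\xi|+\xi^2$. For a good sample, this replacement costs at most
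$$C\big(\sqrt\eta/d_1+d_1^{-2}\big)\int_{t_2/d^2}^{t_2}\frac{dt}t=o(1/d).$$

Given $\hat z$, replace the minimum by its best polynomial approximation in $y$ of degree $d-d_0-d_1$. The factor $t_2^{-1}$ is integrated over a subset of $[0,t_2]$. By (17), this step costs at most $(\beta/4+o(1))/d$.

Integrate over $t$, and average over $\hat z$ and the sample. The resulting function has order $d$. For every sample the approximating integral is bounded by an absolute constant, so samples that are not good contribute $o(1/d)$.

Compatible laws give this function the same mean. Their top-$k$ coverages therefore differ by at most $(\beta/2+o(1))/d$. With the lower bound and (6), this completes the proof of Theorem 4.3. □
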